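# The Effective Capacity of Gated Linear Networks Is the Closure of the Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gated linear network every neuron predicts the target and minimises its own regret. We determine which targets this procedure is certain to learn. On a finite space, a deep network learns a target from every input sequence and every base layer if and only if its logit is a limit of ratios $A/B$, where $A$ and $B>0$ are linear combinations of context indicators. One neuron per layer suffices, and no width enlarges the class. We prove finite-time bounds on arbitrary spaces and show that a single integer, the order of the target, fixes the best rate that local regret guarantees imply. As a consequence, a polynomially long chain of randomly gated neurons, trained in one pass, learns functions for which kernel methods need exponential size.

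## 1 Introduction

Gated linear networks (GLNs) were introduced by Veness et al. (2017) as a model of the mixing networks in the PAQ compressors. The gates are fixed in advance and there is no backpropagation. Their main theorem shows that local training is universal, in the limit of infinite data and depth, when the context indicators span a dense set of functions. They called the class that training actually reaches the *effective capacity*, and showed with an exclusive-or example that it can be smaller than the class the network can represent. They named finite-time guarantees for useful function classes as the eventual goal.

The spanning condition does not explain what depth is for, because under it a linear model on the indicators is already universal. It also fails for the contexts used in compression, each of which inspects only a few symbols. So what does a deep, locally trained network learn beyond the span of its contexts?

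We show that it learns to divide. It learns ratios of functions in the span, together with their limits, and there is nothing else that it is guaranteed to learn.

### 1.1 Related Work

#### 1.1.1 Gated linear networks

The guarantees of Veness et al. (2017) and Sezener et al. (2020) are asymptotic. Veness et al. (2021) outline, without proof, how a fixed network might converge to its limit at a good rate. Lippl et al. (2022) study gated networks whose layers are trained jointly. Our starting point is the device of Veness et al. (2017) of comparing a neuron with a shifted copy of its input. We also rescale that copy, which is what produces a denominator.

#### 1.1.2 Boosting and aggregation

For constant denominators, our recursion is the one used in greedy approximation (Jones, 1992) and online gradient boosting (Beygelzimer et al., 2015). Our measure of size follows Rahimi and Recht (2008). Kearns et al. (2026) and Bateni et al. (2026a,b) analyse chains of learners that pass on predictions or logits, and the last of these papers gives the optimal rate in the depth. All of these results compete with a linear class.

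Freund et al. (1997) bound a weighted regret against normalised averages of specialists. Such averages are ratios whose denominators have nonnegative coefficients. Our denominators need only be positive as functions, which is essential in Section 5.

#### 1.1.3 Miscellaneous

The stationarity condition of a GLN is a logit-scale version of the degree-two multicalibration of Gopalan et al. (2022). They observed that this condition forces correct predictions on a group where the target is constant. Globus-Harris et al. (2023) characterise when full multicalibration implies Bayes optimality.

Our notion of order adapts facial reduction (Borwein and Wolkowicz, 1981), and the exponents $2^{-k}$ arise as they do in the error bounds of Sturm (2000). Linear programming duality for rational approximation, and the fact that decision lists are limits of degree-one rational functions, appear in Sherstov (2013). Our kernel lower bound is a dimension argument in the style of Yehudai and Shamir (2019) and Kamath et al. (2020).

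### 1.2 Contribution

We prove:

- a necessary and sufficient condition for a target on a finite space to be learned by local training (Theorem 1);
- finite-time bounds for this class, with all layers trained simultaneously and no independence or stationarity assumption on the inputs (Theorem 2);
- matching upper and lower bounds on the rate that local regret guarantees imply for each such target (Theorem 3);
- an exponential separation between locally trained deep GLNs and both kernel methods and shallow GLNs (Theorem 4).

### 1.3 Paper Outline

Section 2 describes the model and Section 3 defines the function classes. Section 4 states and interprets the capacity results, and Section 5 gives the separation. All proofs of theorems are in the appendices.

## 2 Gated Linear Networks

### 2.1 Notation

Write $\sigma(y)=1/(1+e^{-y})$, and let $\mathcal D(p,q)$ be the relative entropy between Bernoulli distributions. The *target* is a measurable function $f:\mathcal Z\to(0,1)$ on a space of side information, and $\theta=\sigma^{-1}(f)$ is its logit.

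In round $t$ the learner fixes its weights. It then receives side information $z_t$ and a possibly empty vector of bounded base logits. Finally it sees $x_t\in\{0,1\}$, whose conditional mean given everything so far is $f(z_t)$. Any such process is a *source* for $f$. For example, $z_t$ may be an arbitrary fixed sequence, or it may consist of the preceding symbols.

The *redundancy* of logit predictions $y=(y_t)$ over $n$ rounds is their excess logarithmic loss per symbol:
$$
\mathcal E(y)=\frac1n\sum_{t=1}^n\mathbb E\,\mathcal D\big(f(z_t),\sigma(y_t)\big).
$$

### 2.2 Model

A *context* is a map $c:\mathcal Z\to\mathcal C$ into a finite set. Its nonempty level sets are its *cells*. Layer $i$ passes on a vector $h_i\in\mathbb R^{K_i}$ whose bias coordinate is $h_{i0}=1$. For $j\ge1$, neuron $(i,j)$ has a context $c_{ij}$ and a weight vector $w_{ija}\in[-b,b]^{K_{i-1}}$ for each $a\in\mathcal C$, where $b\ge2$. It predicts with the logit
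$$
y_{ij}=w_{ijc_{ij}(z)}\cdot h_{i-1}.
$$
The coordinate $h_{ij}$ is $y_{ij}$ clipped to $[-\Lambda,\Lambda]$, and the $y_{0j}$ are the base logits. We allow $1\le\Lambda\le\infty$, so clipping is optional, and we assume $|\theta(z)|<\Lambda$ for all $z$. A network of depth $L$ has $L$ such layers followed by one ungated neuron with logit $y_{\rm out}$.

**Choice of contexts.** Let $\pi$ be a distribution on a family $\mathcal G$ of contexts. A network is *$\pi$-gated* in either of two cases:

- its contexts are drawn independently from $\pi$, and independently of the source;
- $\pi$ has finite support, and every layer contains every context in that support.

In the first case a layer may consist of the bias and a single neuron. We call such a network a *chain*.

### 2.3 Learning

Learning is local, so the weights of a neuron do not depend on later layers. A network has *local regret* at most $\varepsilon$ if, conditionally on the contexts, the expected average loss of each neuron exceeds by at most $\varepsilon$ that of any fixed permitted weights applied to the same inputs. Training is *no-regret* if $\varepsilon\to0$ as $n\to\infty$.

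For width at most $K$ and $\Lambda<\infty$, online gradient descent in each cell gives $\varepsilon\le3bK\Lambda\sqrt{|\mathcal C|/n}$ (Zinkevich, 2003; Veness et al., 2017). Online Newton Step gives $\varepsilon=O(|\mathcal C|\log(n)/n)$, with a constant depending on $b,K,\Lambda$ (Hazan et al., 2007). Neither bound depends on the depth. Without clipping both methods are still no-regret at each fixed depth, since the logits remain bounded.

## 3 Rational Functions of the Contexts

A pair $(A,B)$ of functions on $\mathcal Z$ has *size at most $M$* if
$$
A(z)=\int\alpha(c,c(z))\,d\pi(c),\qquad B(z)=\int\beta(c,c(z))\,d\pi(c)
$$
for measurable $\alpha,\beta$ with $|\alpha|+|\beta|\le M$.

**Definition.** A *rational list* of length $k$ and size $M$ is a sequence of pairs $(A_1,B_1),\dots,(A_k,B_k)$, each of size at most $M$. It *represents $\theta$ on $S$* if, at each $z\in S$, some pair is nonzero and the first such pair satisfies $B_j(z)\ge1$ and $\theta(z)=A_j(z)/B_j(z)$.

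**Confidence-weighted voting.** Suppose each cell casts a vote $v(c,a)\in[-1,1]$ with confidence $\omega(c,a)\in[1,\kappa]$. The weighted average of the votes of the active cells is a single ratio of size at most $2\kappa$, however many contexts there are.

**Decision lists.** Take $\mathcal Z=\{0,1\}^d$ with $\pi$ uniform on the single-bit contexts. Consider a decision list of literals whose consecutive rules form $k-1$ blocks, with block $j$ returning the logit $v_j\in[-1,1]$ and the default returning $v_k\in[-1,1]$. Let $B_j$ count the satisfied literals of block $j$, let $B_k=1$, and put $A_j=v_jB_j$. This is a rational list of length $k$ and size $2d$. Noisy disjunctions have $k=2$.

**The finite case.** By this we mean that $\mathcal Z$ and $\mathcal G$ are finite and $\pi$ has full support. Let $\mathcal L$ be the linear span of the cell indicators. Every pair in $\mathcal L^2$ then has finite size.

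**Definition.** In the finite case, let $S_0$ be the set of points that lie in no cell on which $\theta$ is constant. The *order* of $\theta$ is the least length of a rational list representing $\theta$ on $S_0$. It is $0$ if $S_0$ is empty, and $\infty$ if there is no such list.

Constant cells are set aside because a single neuron can fit them exactly. Appendix B shows how to compute the order by linear programming, and that every order occurs.

## 4 Effective Capacity

Call $f$ *locally learnable* if, for every source for $f$, all $\pi$-gated networks with no-regret training satisfy
$$
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \mathcal E(y_{\rm out})=0.
$$

**Theorem 1 (Capacity).** *In the finite case the following are equivalent.*

1. *The target $f$ is locally learnable.*
2. *Its logit $\theta$ is a pointwise limit of ratios $A/B$ with $A,B\in\mathcal L$ and $B>0$.*
3. *A rational list represents $\theta$ on $\mathcal Z$.*
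4. *The order of $\theta$ is finite.*

*If they fail, then for every distribution $\mu$ of full support there is an i.i.d. source with $z_t\sim\mu$ and one randomised base logit $h_t$, with $\mathcal E(h)>0$, on which no network makes progress. Precisely, in every network with contexts from $\mathcal G$, of any width and depth and under any no-regret training, every non-bias neuron satisfies*
$$
\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|y_{ij,t}-h_t|=0.
$$

The positive direction holds on any space, with explicit constants.

**Theorem 2 (Finite-time bounds).** *Consider any source for $f$ and a $\pi$-gated network of depth $L$ with local regret at most $\varepsilon$.*

1. *For every pair $(A,B)$ of size at most $M$ with $B\ge1$,*
$$
\mathcal E(y_{\rm out})\le\frac1n\sum_{t=1}^n\mathbb E\left[B(z_t)\,\mathcal D\Big(f(z_t),\sigma\Big(\frac{A(z_t)}{B(z_t)}\Big)\Big)\right]+\frac{11M^2}{L}+4M\sqrt\varepsilon+2\varepsilon .
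$$
2. *If a rational list of length $k$ and size $M$ represents $\theta$ on $\mathcal Z$, then with $Q=16M^4$,*
$$
\mathcal E(y_{\rm out})\le Q\left(\frac{8Q}{L}\right)^{1/(2^k-1)}+Q\,(8\varepsilon)^{1/2^k}+2\varepsilon .
$$

These exponents are exact once length is replaced by order. Let $V(L,\varepsilon)$ be the supremum of $\mathcal E(y_{\rm out})$ over all horizons, all sources for $f$, and all $\pi$-gated networks of depth $L$ whose local regret on the source is at most $\varepsilon$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\theta$, $\pi$ and $\Lambda$.

**Theorem 3 (Classification).** *In the finite case let $\theta$ have order $k$. For all $L\ge1$ and $\varepsilon\in[0,1]$:*

1. *If $k=0$, then $\varepsilon\lesssim V(L,\varepsilon)\lesssim\varepsilon+q^L$ for a constant $q<1$.*
2. *If $1\le k<\infty$, then $V(L,\varepsilon)\asymp\varepsilon^{1/2^k}+L^{-1/(2^k-1)}$.*
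3. *If $k=\infty$, then $V(L,\varepsilon)\asymp1$.*

Theorem 2 is proved in Appendix A. Theorems 1 and 3 use it and are proved in Appendices B and C.

**Interpretation.** On each of its cells a neuron can both shift and rescale an incoming logit $h$. Write $r=f-\sigma(h)$ for the residual. If no shift helps, then $\mathbb E[rA]=0$ for every $A$ in the span. If no rescaling helps, then $\mathbb E[rBh]=0$ for every $B$ in the span. For a target $\theta=A/B$, subtracting gives
$$
\mathbb E\big[B\,(\sigma(\theta)-\sigma(h))\,(\theta-h)\big]=0.
$$
The integrand is positive unless $h=\theta$, so the network can stop only at the truth. It solves the equation $Bh=A$ although no neuron ever divides.

For a list, the argument settles one region at a time. An error on an earlier region affects the next region through its square root, which explains the exponents. With Online Newton Step, finite $\Lambda$, bounded width and $L\ge n$, the cumulative redundancy for orders $0,1,2,3,\dots$ is at most $\log n,\ n^{1/2},\ n^{3/4},\ n^{7/8},\dots$, up to constant and logarithmic factors.

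Three remarks delimit the results.

**Remark (Universality).** Taking $B=1$ in Theorem 2 shows that, for inputs with law $\mu$, the network learns every $\theta$ in the $L^1(\mu)$ closure of the numerators. This recovers universality for spanning contexts and attaches a rate to it.

**Remark (The base layer).** The upper bounds need no base predictor, whereas the converse in Theorem 1 chooses an unhelpful one. For $\Lambda=\infty$ and a suitable $\mu$, Appendix B shows that it can be a deterministic function of $z$. For large $b$ it can also be replaced by an ordinary first layer that gates on extra, irrelevant bits. We do not determine what is learned from i.i.d. data with neither of these. That class contains ours and may depend on the architecture.

**Remark (The lower bounds).** The obstruction in Theorem 1 applies to every no-regret algorithm. The lower bounds for finite order in Theorem 3 are worst cases over learners, and the one for depth uses weights tailored to the input sequence. They show that regret guarantees alone imply no better rate. Whether gradient descent on i.i.d. data can be this slow remains open.

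## 5 The Power of Depth

We now apply Theorem 2 to random half-space gating. Let $\mathcal Z=\{-1,1\}^d$ with $d$ even. Let $\pi$ be the law of $c(z)=\mathbb 1[v\cdot z\ge v_0]$, where $v\sim\mathcal N(0,I/d)$ and $v_0\sim\mathcal N(0,1)$ are independent and contexts are indexed by $(v,v_0)$. For $u\in\{-1,1\}^d$ define
$$
\theta_u(z)=\frac1{1+(u\cdot z)^2}.
$$

**Theorem 4 (Separation).**

1. *For every $u$ and every source for $\sigma(\theta_u)$, a $\pi$-gated chain with local regret at most $\varepsilon$ satisfies*
$$
\mathcal E(y_{\rm out})\le539\,d^6/L+28\,d^3\sqrt\varepsilon+2\varepsilon .
$$
2. *Let $W$ be a linear space of functions on $\mathcal Z$ with $\dim W\le2^{d/4}$, and let $z$ be uniform. For all but a fraction $216\,d^{3/4}2^{-d/8}$ of the vectors $u$,*
$$
\inf_{y\in W}\mathbb E\,\mathcal D\big(\sigma(\theta_u(z)),\sigma(y(z))\big)\ge\frac1{30000\,d}.
$$

**Interpretation.** Take a chain with no base predictors and $b=\Lambda=2$. It reaches redundancy $\delta$ with $O(d^6/\delta)$ neurons, after $O(d^{12}/\delta^4)$ rounds of gradient descent or $\tilde O(d^6/\delta^2)$ rounds of Online Newton Step. It therefore passes the threshold in Part 2 in polynomial time. Without clipping, the same depth suffices as $n\to\infty$.

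A kernel method with $n$ examples predicts from an $n$-dimensional space that does not depend on $u$. By Part 2 it needs exponentially many examples to pass the same threshold.

Part 2 also applies to unclipped GLNs with *arbitrary* weights. Fix a network of width at most $K$, with binary contexts and with base logits that are fixed functions of $z$. Let $W_0$ be the span of its base layer and put $W_i=W_{i-1}+\sum_{j\ge1}c_{ij}W_{i-1}$. The output lies in $W_L$, whose dimension is at most $K^{L+1}$. Constant depth therefore requires exponential width, and polynomial width requires depth $\Omega(d/\log d)$, however the network is trained.

## 6 Conclusion

Local training of a gated linear network turns the span of its contexts into the closure of their ratios. On finite spaces this is exactly what no-regret neurons guarantee, and the order of the target determines the guaranteed rate. The class is large enough for depth to give an exponential advantage without any credit assignment between layers.

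## Appendix A. Proof of Theorem 2

From now on $\mathbb E$ also averages over a uniformly chosen round, whose index we drop. For a logit $h$ write
$$
\ell(h)=\mathcal D(f(z),\sigma(h)),\qquad r=f(z)-\sigma(h),\qquad J=r\,(\theta(z)-h).
$$
Then $\ell'(h)=-r$, $\ell''=\sigma'\in(0,1/4]$ and $\ell(\theta)=0$. So $\ell$ is convex and 1-Lipschitz, clipping does not increase it, and
$$
0\le\ell(h)\le J,\qquad r^2\le J/4. \tag{1}
$$

We use four lemmas. The first bounds the cost of a rescaling without assuming a bound on $h$.

**Lemma 5.** *If $|\beta|\le1/2$, then $\ell(h+\alpha-\beta h)\le\ell(h)-r(\alpha-\beta h)+(|\alpha|+|\beta|)^2$.*

*Proof.* The Taylor remainder is $\frac12\sigma'(y)(\alpha-\beta h)^2$ at some $y=h+s(\alpha-\beta h)$ with $s\in[0,1]$. Since $\alpha-\beta y=(1-s\beta)(\alpha-\beta h)$,
$$
|\alpha-\beta h|\le2(|\alpha|+|\beta|)\max\{1,|y|\}.
$$
Also $\sigma'(y)=1/(4\cosh^2(y/2))$ and $\cosh^2x\ge2x^2$. Hence $\sigma'(y)\max\{1,y^2\}\le1/2$, which gives the claim. ∎

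Let $G_i=\min_{j\ge0}\mathcal E(h_{ij})$. The bias is included in the minimum, so $G_i\le\log(1+e)<2$. The output neuron competes with copying any one of its inputs, so
$$
\mathcal E(y_{\rm out})\le G_L+\varepsilon. \tag{2}
$$
For a fixed $i<L$, let $h=h_{ij}$ attain $G_i$. Define
$$
\gamma=\sup\big\{\mathbb E[r(A-Bh)]:(A,B)\text{ has size at most }1\big\}.
$$

**Lemma 6.** *If $(A,B)$ has size at most $M$ and $0\le\eta\le1/(2M)$, then*
$$
G_{i+1}\le G_i-\eta\,\mathbb E[r(A-Bh)]+\eta^2M^2+\varepsilon.
$$
*In particular, $G_{i+1}\le G_i-\min\{\gamma,1\}^2/4+\varepsilon$.*

*Proof.* Compare a neuron of layer $i+1$ that has context $c$ with the fixed weights
$$
u_a=\mathbf e_j+\eta\alpha(c,a)\mathbf e_0-\eta\beta(c,a)\mathbf e_j\in[-2,2]^{K_i}.
$$
Their logit is $h+\eta(\alpha-\beta h)$, with $\alpha$ and $\beta$ evaluated at $(c,c(z))$. By Lemma 5 its loss is at most $\ell(h)-\eta r(\alpha-\beta h)+\eta^2M^2$.

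Now average over $c\sim\pi$. With random contexts, this is the expectation for a single neuron, because its context is independent of $(z,h)$. When the layer contains every context, its best neuron does at least as well as the average. The regret bound adds $\varepsilon$, and clipping does not increase the loss.

For the last statement take $M=1$ and $\eta=\min\{\gamma,1\}/2$, and pass to the supremum over pairs. ∎

**Lemma 7.** *Let $m\ge2$ and $\kappa>0$. If $g_{i+1}\le g_i-\kappa\max\{g_i,0\}^m+\varepsilon$ for $0\le i<L$, then*
$$
g_L\le\Big(\frac2{\kappa L}\Big)^{1/(m-1)}+\Big(\frac{2\varepsilon}\kappa\Big)^{1/m}+\varepsilon.
$$

*Proof.* Put $\tau=(2\varepsilon/\kappa)^{1/m}$. If $g_i\ge\tau$, then $g_{i+1}\le g_i-\kappa g_i^m/2$. It follows that once the sequence is at most $\tau+\varepsilon$, it stays so. Otherwise all its terms exceed $\tau+\varepsilon$. Convexity of $x^{1-m}$ then gives $g_{i+1}^{1-m}\ge g_i^{1-m}+(m-1)\kappa/2$, and we sum over $i$. ∎

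**Lemma 8.** *Let a list of length $k\ge1$ and size $M\ge1$ represent $\theta$ on $S$, and suppose $|\theta|\le M$ everywhere. If $\gamma\le\lambda\le1$ and $\mathbb E[\mathbb 1_{z\notin S}J]\le\lambda^2$, then $G_i\le Q\lambda^{2^{1-k}}$, where $Q=16M^4$.*

*Proof.* Let $T_l$ consist of $\mathcal Z\setminus S$ and the points at which one of the first $l$ pairs is nonzero. Put $J_l=\mathbb E[\mathbb 1_{T_l}J]$. We use the identity
$$
r(A_l-B_lh)=B_lJ+r(A_l-B_l\theta).
$$
Outside $T_{l-1}$ the last term vanishes and $B_l\ge\mathbb 1_{T_l}$. On $T_{l-1}$ the right side is at least $-MJ-M^2|r|$. The left side has expectation at most $M\lambda$. By (1) and Cauchy–Schwarz,
$$
J_l-J_{l-1}\le M\lambda+MJ_{l-1}+\tfrac12M^2\sqrt{J_{l-1}}.
$$

We show by induction that $\min\{J_l,2\}\le Q\lambda^{2^{1-l}}$. The case $l=0$ follows from the hypothesis. If $J_{l-1}>2$, the step is immediate because the right side is nondecreasing in $l$. If $J_{l-1}\le2$, then
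$$
J_l\le M\lambda+\tfrac72M^2\sqrt{J_{l-1}}\le M\lambda+14M^4\lambda^{2^{1-l}}\le Q\lambda^{2^{1-l}}.
$$
Finally $T_k=\mathcal Z$, so (1) gives $G_i\le\min\{J_k,2\}$. ∎

**Part (1).** Let $\xi=\mathbb E[B\,\ell(A/B)]$ and $g_i=G_i-\xi$. By convexity, and because $B\ge1$ and $\ell\ge0$,
$$
r(A-Bh)=B\,r\,(A/B-h)\ge B\ell(h)-B\ell(A/B)\ge\ell(h)-B\ell(A/B).
$$
Thus $\mathbb E[r(A-Bh)]\ge g_i$. Since $g_i\le2$ and $M\ge1$, we may take $\eta=\max\{g_i,0\}/(4M^2)$ in Lemma 6. This yields the recursion of Lemma 7 with $m=2$ and $\kappa=3/(16M^2)$. That lemma and (2) give the bound.

**Part (2).** The definition of a list forces $M\ge1$ and $|\theta|\le M$. Lemma 8 with $S=\mathcal Z$ gives $G_i\le Q\min\{\gamma,1\}^{2^{1-k}}$, the case $\gamma>1$ being trivial. Lemma 6 then gives
$$
G_{i+1}\le G_i-\tfrac14(G_i/Q)^{2^k}+\varepsilon.
$$
Apply Lemma 7 with $m=2^k$ and $\kappa=Q^{-m}/4$, and use (2). ∎

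## Appendix B. Proof of Theorem 1

Call $(A,B)\in\mathcal L^2$ *admissible on $S$* if $A=B\theta$ and $B\ge0$ on $S$. Let $S'$ be the set of points of $S$ at which every admissible pair vanishes. Membership in $S'$ is decided by a linear program. Admissible pairs form a convex cone, so one of them has $B\ge1$ on all of $S\setminus S'$. Starting from the set $S_0$ of Section 3, define $S_{j+1}=S_j'$.

**Lemma 9.** *The order of $\theta$ is the least $k$ with $S_k=\emptyset$, and it is infinite if there is no such $k$.*

*Proof.* If $S_k=\emptyset$, the pairs just described for $S_0,\dots,S_{k-1}$ form a list representing $\theta$ on $S_0$. Conversely, take such a list of length $k$. If its first $j-1$ pairs vanish on $S_{j-1}$, then pair $j$ is admissible on $S_{j-1}$, and hence vanishes on $S_j$. By induction all $k$ pairs vanish on $S_k$, which must therefore be empty. ∎

The next lemma gives a dual certificate for each step of this procedure.

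**Lemma 10.** *For every $S$ there are $\rho,\nu\in\mathbb R^{\mathcal Z}$ such that $\nu$ vanishes outside $S$, $\rho$ is positive on $S'$ and zero elsewhere, and*
$$
\sum_z\big[\rho_zB(z)+\nu_z\big(A(z)-B(z)\theta(z)\big)\big]=0\quad\text{for all }A,B\in\mathcal L. \tag{3}
$$

*Proof.* Let $U\subseteq\mathbb R^S$ be the subspace of restrictions $B|_S$ for which some $A\in\mathcal L$ equals $B\theta$ on $S$. By Farkas' lemma, for each $z\in S$ exactly one of $U$ and $U^\perp$ contains a nonnegative vector that is positive at $z$. The second alternative holds precisely when $z\in S'$. Summing these vectors gives $\rho\in U^\perp$ with the required support.

The functional $(A,B)\mapsto\sum_z\rho_zB(z)$ vanishes on the kernel of $(A,B)\mapsto(A-B\theta)|_S$. It therefore factors through this linear map, which provides $\nu$. ∎

We now turn such vectors into predictors. Put
$$
\Theta=\max|\theta|,\qquad s_0=\min\{1,\Lambda-\Theta\},\qquad \sigma_0=\sigma'(\Theta+1).
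$$

**Lemma 11.** *Let $\mu$ have full support, and suppose $\nu_z^2\le C_0\rho_z$ and $\rho_z\le C_0s_0^2$ for all $z$, where $C_0>0$. Set $\zeta=\sigma_0\min_z\mu(z)/C_0$. There is a finitely supported law for $(z,h)$, with $z\sim\mu$ and $|h-\theta(z)|\le\sqrt{\rho_z/C_0}$, such that for all functions $A,B$,*
$$
\mathbb E[r(A-Bh)]=\zeta\sum_z\big[\rho_zB(z)+\nu_z\big(A(z)-B(z)\theta(z)\big)\big]. \tag{4}
$$
*Moreover, $2\sigma_0\zeta\sum_z\rho_z\le\mathcal E(h)\le\zeta\sum_z\rho_z$.*

*Proof.* At a point with $\rho_z>0$ let $s=\sqrt{\rho_z/C_0}$. Give the two outcomes $(z,\theta(z)\mp s)$ the probabilities
$$
\frac{\zeta\,(\rho_z/s\pm\nu_z)}{2\,|\sigma(\theta(z))-\sigma(\theta(z)\mp s)|}.
$$
They are nonnegative because $\rho_z/s=\sqrt{C_0\rho_z}\ge|\nu_z|$. Their sum is at most $\zeta\rho_z/(\sigma_0s^2)\le\mu(z)$. At every $z$, put the remaining mass on $h=\theta(z)$.

By construction $\mathbb E[\mathbb 1_{\{z\}}r]=\zeta\nu_z$ and $\mathbb E[\mathbb 1_{\{z\}}J]=\zeta\rho_z$, which proves (4). The last claim follows from (1) and from $\ell(h)\ge\sigma_0(h-\theta)^2/2\ge2\sigma_0J$. ∎

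**Statements 2, 3 and 4 are equivalent.** Statement 3 clearly implies 4. For the converse, place at the front of the list a pair $(\theta\mathbb 1_P,\mathbb 1_P)$ for each cell $P$ on which $\theta$ is constant.

Given 3, the ratios $\sum_js^jA_j\big/\sum_js^jB_j$ have positive denominators for small $s>0$ and tend to $\theta$ as $s\to0$. This is 2.

Given 2, let $S$ be nonempty and scale the approximating pairs so that $\max_SB=1$. Their restrictions to $S$ are bounded and lie in a finite-dimensional space. A subsequence converges to the restriction of a pair that is admissible and not identically zero on $S$. Hence $S'\ne S$ for every nonempty $S$, and Lemma 9 gives 4.

**Statement 3 implies 1.** This is Part 2 of Theorem 2.

**The obstruction.** Suppose the order is infinite. Then some nonempty $S$ has $S'=S$. Take $(\rho,\nu)$ from Lemma 10. Since $\rho>0$ on $S$, multiplying both vectors by a small constant makes Lemma 11 applicable with $C_0=1$. We obtain $(z,h)$ with $|h|\le\Lambda$, $\mathcal E(h)>0$ and
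$$
\mathbb E[r(A-Bh)]=0\quad\text{for all }A,B\in\mathcal L. \tag{5}
$$
Let the source draw $(z_t,h_t)$ independently from this law, and then draw $x_t$ with mean $f(z_t)$.

Assume inductively that, as $n\to\infty$, each non-bias input of a neuron tends to $h$ in mean. This holds in the first layer. Let $y$ be the neuron's logit, and let $\tilde y$ be obtained from it by replacing those inputs with $h$. The weights are bounded, so $\mathbb E|y-\tilde y|\to0$. Comparing the neuron with the weights that copy one input, and using that $\ell$ is Lipschitz, gives $\mathcal E(\tilde y)\le\mathcal E(h)+o(1)$.

On the other hand,
$$
\ell(\tilde y)-\ell(h)=\mathcal D(\sigma(h),\sigma(\tilde y))-r(\tilde y-h).
$$
Given the contexts and the current weights, $\tilde y-h$ has the form $A-Bh$ with $A,B\in\mathcal L$. The current $(z,h)$ is independent of the contexts and weights, so the last term has mean zero by (5). Thus $\mathbb E\,\mathcal D(\sigma(h),\sigma(\tilde y))\to0$. Both logits are bounded, so $\mathbb E|y-h|\to0$. Clipping is 1-Lipschitz and fixes $h$, which completes the induction.

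It follows that $\mathcal E(y_{\rm out})\to\mathcal E(h)>0$ at every depth, so statement 1 fails. ∎

**A deterministic base predictor.** Let $\Lambda=\infty$ and $S'=S\ne\emptyset$. Identity (3) says that $\nu$ and $\nu'=\rho-\theta\nu$ are both orthogonal to $\mathcal L$. It is therefore preserved when $(\rho,\nu)$ is replaced by $(\rho+s\theta\nu',\nu+s\nu')$. For small $s>0$ the new $\rho$ is positive on $S$ and the new $\nu$ is nowhere zero on $S$. Then $h=\theta-\rho/\nu$ and $\mu\propto\nu/(f-\sigma(h))>0$ on $S$ satisfy (5).

**No base predictor.** In the same situation, choose rationals $h^-<\theta(z)<h^+$ at each $z\in S$. If they are close enough to $\theta(z)$, the equations
$$
p^--p^+=\nu_z,\qquad p^-(\theta(z)-h^-)+p^+(h^+-\theta(z))=\rho_z
$$
have a positive solution. Give $(z,h^\pm)$ mass proportional to $p^\pm/|f(z)-\sigma(h^\pm)|$, so that (5) holds. Choose integers $H>\max|h|$ and $N$ for which $N(h+H)/(2H)$ is always an integer. Append to the side information $N$ bits, uniformly random subject to having that many ones, and let the first layer have one neuron gated on each bit.

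Each bit has conditional mean affine in $h$, and (5) gives $\operatorname{Cov}(f,h)=\operatorname{Cov}(\sigma(h),h)>0$. So for large $b$ the optimal logit of each first-layer neuron is a nonconstant affine function of its bit, and $h$ is a permitted combination of these logits. By (5), $r$ is orthogonal to the product of any bit with any member of $\mathcal L$. The convergence argument above now applies layer by layer. The first layer converges to its optimal logits, and every later neuron with a context from $\mathcal G$ converges to $h$.

**Every order occurs.** Take single-bit contexts on $\{0,1\}^d$ with $d\ge2$, so that $\mathcal L$ is the space of affine functions. Let $\theta(z)=v_j=(-1)^jj/(d+2)$, where $j$ is the first index with $z_j=1$, and $j=d+1$ if there is none. Put $T_j=\{z_1=\dots=z_j=0\}$. Then $S_0=T_1$.

Let $j\le d-2$ and let $(A,B)$ be admissible on $T_j$. The affine function $A-v_{j+1}B$ vanishes on the face $z_{j+1}=1$ of $T_j$. Hence $B(\theta-v_{j+1})$ is constant on $T_{j+1}$. There $\theta-v_{j+1}$ is nonzero and takes both signs, so $B=0$ on $T_{j+1}$. The pair $(v_{j+1}z_{j+1},z_{j+1})$ is admissible on $T_j$, so $T_j'=T_{j+1}$. On $T_{d-1}$ the target is affine. The order is therefore $d-1$.

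Constants have order $0$. For the exclusive-or target $\theta=\frac12(-1)^{z_1+z_2}$, every pair admissible on $S_0=\mathcal Z$ has $\sum_zB(z)=4\sum_z\theta(z)A(z)=0$. Its order is infinite.

## Appendix C. Proof of Theorem 3

**Upper bounds.** By (2) we always have $V\le3$. Let $k<\infty$, use the notation of Appendix A, and put $\Delta=G_i-G_{i+1}+\varepsilon$. Lemma 6 gives $\Delta\ge0$ and $\min\{\gamma,1\}\le2\sqrt\Delta$.

Suppose $\theta$ equals a constant $\theta_P$ on a cell $P$ of the context $c$, and let $\eta=1/(1+\Theta)$. Compare with the weights that output $(1-\eta)h+\eta\theta_P$ when the context is $c$ and $z\in P$, and that copy $h$ otherwise. These weights lie in $[-2,2]^{K_i}$. Convexity and the averaging argument of Lemma 6 give
$$
\Delta\ge\pi(c)\,\eta\,\mathbb E[\mathbb 1_P\,\ell(h)].
$$
For each $z$ the ratio $J/\ell(h)$ is bounded in $h$, since it tends to $2$ as $h\to\theta(z)$ and to $1$ as $h\to\pm\infty$. Summing over the constant cells gives $\mathbb E[\mathbb 1_{z\notin S_0}J]\le C\Delta$ for a constant $C\ge4$.

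If $k=0$, this says $G_i\le C\Delta$. Hence $G_{i+1}\le(1-1/C)G_i+\varepsilon$, and the bound follows from (2).

If $k\ge1$, take a list of length $k$ representing $\theta$ on $S_0$, and a bound $M\ge\max\{1,\Theta\}$ on its size. Put $\lambda=\sqrt{C\Delta}$. When $\lambda<1$, Lemma 8 gives $G_i\le Q\lambda^{2^{1-k}}$. When $\lambda\ge1$ the same inequality is trivial. So $\Delta\gtrsim G_i^{2^k}$, and Lemma 7 and (2) give the bound.

For the lower bounds we superpose the certificates of Lemma 10 at different scales.

**Lemma 12.** *Let $1\le k<\infty$ and let $\mu$ be uniform. There are constants $g_0,C_1>0$ such that every $g\in(0,g_0]$ is the redundancy of a finitely supported pair $(z,h)$ with $z\sim\mu$, $|h-\theta|\le s_0$ and*
$$
\mathcal E\big(a_0(c(z))+a_1(c(z))\,h\big)\ge g-C_1g^{2^k}
$$
*for all $c\in\mathcal G$ and all $a_0,a_1:\mathcal C\to\mathbb R$.*

*Proof.* For $1\le j<k$ let $(\rho^j,\nu^j)$ be given by Lemma 10 for the set $S_{j-1}$. For small $\delta>0$ put $\delta_j=\delta^{2^{k-j}}$ and
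$$
\rho=\delta_1\mathbb 1_{S_0}+\sum_{j=1}^{k-1}\delta_{j+1}\rho^j,\qquad \nu=\sum_{j=1}^{k-1}\delta_{j+1}\nu^j.
$$
Both vanish outside $S_0$. Let $z\in S_{j-1}\setminus S_j$ with $1\le j\le k$. Then $\rho_z\gtrsim\delta_j$. Also $\nu^l_z=0$ for $l>j$, so $|\nu_z|\lesssim\sqrt{\delta_j}$. Lemma 11 therefore applies with a constant $C_0$ that does not depend on $\delta$.

Since $S_{k-1}\ne\emptyset$, the resulting predictor has $\mathcal E(h)\asymp\delta$. Its redundancy is continuous in $\delta$, so it takes every small positive value. By (3) and (4),
$$
\mathbb E[r(A-Bh)]=\zeta\delta_1\sum_{z\in S_0}B(z)\quad\text{for all }A,B\in\mathcal L. \tag{6}
$$

Fix a cell $P$ and let $F(a_0,a_1)=\mathbb E[\mathbb 1_P\,\ell(a_0+a_1h)]$. If $\theta$ is constant on $P$, then $P$ misses $S_0$. In that case $h=\theta$ on $P$, and $(0,1)$ minimises $F$.

Otherwise, as $\delta\to0$ the matrix $\mathbb E[\mathbb 1_P(1,h)^\top(1,h)]$ tends to the positive definite matrix with $\theta$ in place of $h$. So for small $\delta$ the Hessian of $F$ is bounded below by a positive constant on the unit disc around $(0,1)$. By (6), $\|\nabla F(0,1)\|\lesssim\delta_1$. For small $\delta$, $F$ exceeds $F(0,1)$ on the boundary of the disc, so by convexity its minimum lies inside. Strong convexity gives
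$$
F(0,1)-\inf F\lesssim\delta_1^2=\delta^{2^k}.
$$
Summing over the cells of $c$ proves the lemma. ∎

**Lower bounds in $\varepsilon$.** Use an i.i.d. source with one base logit $h$, and let every neuron copy it.

- For $1\le k<\infty$, take $h$ from Lemma 12 with $g=\min\{g_0,(\varepsilon/C_1)^{1/2^k}\}$. The local regret is at most $\varepsilon$, and the redundancy is $g\gtrsim\varepsilon^{1/2^k}$.
- For $k=0$, take $h=\theta+s_0\sqrt\varepsilon$. Then $\varepsilon\lesssim\mathcal E(h)\le\varepsilon$, and the local regret is at most $\mathcal E(h)$.
- For $k=\infty$, take the predictor in (5). By convexity, copying it has local regret zero.

**Lower bound in $L$.** Let $1\le k<\infty$ and $m=2^k$. Decrease $g_0$ so that $2C_1g_0^{m-1}\le1/2$, and define $g_{i+1}=g_i-2C_1g_i^m$. The inequality $(1-x)^{1-m}\le1+2^mx$ on $[0,1/2]$ gives $g_{i+1}^{1-m}\le g_i^{1-m}+2^{m+1}C_1$. Hence $g_{L+1}\gtrsim L^{-1/(m-1)}$.

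Let $h^{(0)},\dots,h^{(L+1)}$ be given by Lemma 12 with redundancies $g_0,\dots,g_{L+1}$, and make them conditionally independent given $z$. Then $h^{(i+1)}$ beats every cellwise affine function of $h^{(i)}$ by at least $C_1g_i^m>0$.

Choose a deterministic sequence $(z_t,h^{(0)}_t,\dots,h^{(L+1)}_t)$ in the finite support of this joint law, with empirical distribution converging to the law. Use $h^{(0)}_t$ as the base logit. In round $t$, let each neuron of layer $i$ put weight $1$ on one non-bias input and weight $h_t^{(i)}-h_t^{(i-1)}\in[-2,2]$ on the bias. Layer $i$ then outputs $h^{(i)}_t$.

The permitted weights form a compact set, so for large $n$ every neuron has negative regret. The redundancy of the output tends to $g_{L+1}$. Therefore $V(L,\varepsilon)\ge V(L,0)\gtrsim L^{-1/(m-1)}$. ∎

## Appendix D. Proof of Theorem 4

**Part (1).** We first write $z_iz_j$ as an average of gates. By symmetry, for $i\ne j$,
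$$
\mathbb E\big[\operatorname{sign}(v_0v_iv_j)\operatorname{sign}(v\cdot z-v_0)\big]=\chi_d\,z_iz_j
$$
for a constant $\chi_d$.

For a standard Gaussian $X$ let $s(t)=\mathbb E\sin(t|X|)$. Integration by parts gives $s'(t)=\sqrt{2/\pi}-ts(t)$. So for $t\ge0$,
$$
s(t)=\sqrt{2/\pi}\,e^{-t^2/2}\int_0^te^{x^2/2}dx\ge\sqrt{2/\pi}\,t\,e^{-t^2/2}.
$$
Now use $\operatorname{sign}x=\frac2\pi\int_0^\infty\sin(tx)\,dt/t$, whose partial integrals are uniformly bounded. Independence gives
$$
\chi_d=\frac2\pi\int_0^\infty s(t)\,s(t/\sqrt d)^2\,e^{-t^2(d-2)/(2d)}\frac{dt}t\ \ge\ \frac{(2/\pi)^{5/2}}d\int_0^\infty t^2e^{-t^2}dt=\frac{\sqrt2}{\pi^2d}\ge\frac1{7d}.
$$

Take $\alpha=1$ and
$$
\beta(c,a)=1+d+\frac{2a-1}{\chi_d}\sum_{i\ne j}u_iu_j\operatorname{sign}(v_0v_iv_j).
$$
These represent $A=1$ and $B=1+(u\cdot z)^2\ge1$ with size at most $2+d+7d^2(d-1)\le7d^3$. Part 1 of Theorem 2 gives the claim.

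**Part (2).** Norms and inner products refer to the uniform distribution. Let $\psi_u(z)=\cos(\frac\pi4u\cdot z)$ and $\omega=\langle\psi_u,\theta_u\rangle\le1$, which does not depend on $u$. We show that $\psi_u$ correlates with $\theta_u$ but, for most $u$, not with $W$.

We have $1/(1+x^2)=\int_0^\infty e^{-t}\cos(tx)\,dt$ and $\mathbb E\cos(t\,u\cdot z)=\cos^dt$. Hence
$$
\omega=\frac12\int_0^\infty e^{-t}\Big(\cos^d\big(t-\tfrac\pi4\big)+\cos^d\big(t+\tfrac\pi4\big)\Big)dt\ge\frac{e^{-\pi/4}}{4\sqrt d}\ge\frac1{9\sqrt d}.
$$
Here we used that $d$ is even, and that the first power is at least $1/2$ on $[\frac\pi4-d^{-1/2},\frac\pi4]$.

Next, $\cos(\frac\pi4\sum_jz_j)$ is the real part of $\prod_j(1+\mathrm iz_j)/\sqrt2$. Its Fourier–Walsh coefficients therefore have modulus at most $2^{-d/2}$. For uniform $u$ and any function $\varphi$, Parseval's identity gives
$$
\mathbb E_u\langle\psi_u,\varphi\rangle^2\le2^{-d}\|\varphi\|_2^2. \tag{7}
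$$

Let $N=\dim W$. By Auerbach's lemma, $W$ has a basis $\varphi_1,\dots,\varphi_N$ with $\|\varphi_j\|_1=1$ in which every coordinate of every $y\in W$ is at most $\|y\|_1$ in modulus. Let
$$
T=\Big\{z:\sum_j|\varphi_j(z)|\le4N/\omega\Big\}.
$$
By Markov's inequality its complement has probability at most $\omega/4$. Also $\|\mathbb 1_T\varphi_j\|_2^2\le4N/\omega$ for each $j$.

Put $\xi_u=\sum_j|\langle\psi_u,\mathbb 1_T\varphi_j\rangle|$. By (7), $\mathbb E_u\xi_u\le2N^{3/2}\omega^{-1/2}2^{-d/2}$. Therefore
$$
\mathbb P_u(\xi_u>\omega/4)\le8(N/\omega)^{3/2}2^{-d/2}\le216\,d^{3/4}2^{-d/8}.
$$

Fix $u$ with $\xi_u\le\omega/4$ and take any $y\in W$. Since $|\psi_u|\le1$ and $0\le\theta_u\le1$,
$$
\|\theta_u-y\|_1\ge\langle\mathbb 1_T\psi_u,\theta_u-y\rangle\ge\tfrac34\omega-\xi_u\big(1+\|\theta_u-y\|_1\big).
$$
It follows that $\|\theta_u-y\|_1\ge\omega/4$.

Finally, $\sigma'\ge1/10$ on $[-1,2]$. Hence $\ell(y)\ge H(|y-\theta_u|)/10$, where $H(x)=x^2/2$ for $x\le1$ and $H(x)=x-1/2$ for $x>1$. The function $H$ is convex and increasing, so Jensen's inequality gives
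$$
\mathbb E\,\ell(y)\ge\frac{\omega^2}{320}\ge\frac1{30000\,d}.\qquad∎
$$
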